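# Learning in Near-Potential Mean Field Games: The Exact Price of One Non-Potential Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding mean field games can be learned even though they may have many equilibria. We ask how far this class can be enlarged, for stationary average-reward games whose transitions do not depend on the mean field. In this setting every fully herding game is a potential game. We determine what happens when one further interaction $\lambda E$ is added to an unknown potential game, where $E$ is any fixed Lipschitz map of a fixed number of population averages.

The answer is a single number, the circulation rate $\operatorname{circ}(E)$. Under ergodicity and Lipschitz rewards, damped best response learns a policy with exploitability at most $\lambda\operatorname{circ}(E)+\epsilon$ from one trajectory of polynomial length. For every non-gradient $E$, improving on $\lambda\operatorname{circ}(E)$ by any fixed factor requires $2^{\Omega(S)}$ samples and is PPAD-hard, on $S$-state games with $\lambda=S^{-\Theta(1)}$. This holds even when $E$ is known, linear and of rank one.

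When the base game is fully herding, we prove the same threshold up to a factor depending only on $E$, with a sample lower bound of $2^{S^{\Omega(1)}}$. Hence adding an interaction keeps the herding class solvable if and only if that interaction is a gradient.

## 1 INTRODUCTION

A mean field game (MFG) replaces a large population of identical agents by one representative agent and a distribution over states (Huang et al., 2006; Lasry and Lions, 2007). Finding an equilibrium is PPAD-hard in general (Yardim et al., 2024), so learning guarantees require structure.

**Known solvable classes**

- *Contractive and monotone games* (Guo et al., 2019; Perrin et al., 2020). Contraction and strict monotonicity each force the equilibrium mean field to be unique.
- *Herding and potential games.* Zeng et al. (2025) introduced the herding class, which allows multiple equilibria. They measure departures from it by a parameter $\kappa$ and give an error bound of order $\sqrt\kappa$. Their algorithm also converged in experiments with $\kappa>0$, which led them to ask whether exact herding is needed for solvability.

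A natural way to enlarge the class is to add a simple interaction that violates herding. For example, one population average might raise the reward attached to a second feature, with no influence in the other direction. Such a term looks harmless: one could guess the two averages, solve the remaining herding game, and check the guess.

We show that this approach, and every other, fails. We also compute exactly how much accuracy each such term costs in a potential game.

### 1.1 Main Contributions

Throughout, transitions do not depend on the mean field, the dynamics are uniformly ergodic, and rewards are Lipschitz.

1. **An exact threshold for every interaction.** For potential games with an added interaction $\lambda E$, the best exploitability that polynomially many samples can guarantee is $\lambda\operatorname{circ}(E)$. Damped best response attains it (Theorem 1). Any fixed-factor improvement needs exponentially many samples and is PPAD-hard, already for inverse-polynomial $\lambda$ (Theorem 2).

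2. **Herding tolerates only gradient interactions.** With a fully herding base game, the threshold is still of order $\lambda$ for every non-gradient $E$ (Theorem 3 and Corollary 1).

3. **The right dependence on $\kappa$.** Exploitability $\kappa\sqrt{2S}/\rho+\epsilon$ can be learned on the $\kappa$-herding class. For $\rho=1$ and inverse-polynomially small $\kappa$, this is optimal up to an absolute constant (Corollary 2).

| | Class | Attainable | Hard |
|---|---|---|---|
| Zeng et al. (2025) | $\kappa$-herding | $O(\sqrt\kappa)$, assuming Fisher non-degeneracy | not studied |
| Theorems 1, 2 | potential $+\,\lambda E$ | $\lambda\operatorname{circ}(E)$ | $(1-\eta)\lambda\operatorname{circ}(E)$, any fixed $\eta\in(0,1)$ |
| Theorems 1, 3 | fully herding $+\,\lambda E$ | $\lambda\operatorname{circ}(E)$ | $c_E\lambda$ |
| Corollary 2 | $\kappa$-herding | $\kappa\sqrt{2S}/\rho$ | $c\,\kappa\sqrt S$, for $\rho=1$ |

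*Table 1: Exploitability levels, omitting an additive $\epsilon$. The hardness entries concern non-gradient $E$ and inverse-polynomial $\lambda$ and $\kappa$. The first row also allows transitions that depend on the mean field.*

### 1.2 Related Work

Fictitious play converges in potential MFGs (Cardaliaguet and Hadikhanloo, 2017) and can be viewed as a Frank–Wolfe method (Geist et al., 2022). Our algorithm is its constant-step version. For finite games, closeness to a potential game is known to yield approximate equilibria (Candogan et al., 2013; Guo et al., 2023), and Guo et al. (2026) study mean field limits of such games. Theorem 1 belongs to this line. The circulation rate is an analogue of the critical value of Mañé (1997).

The main novelty is the lower bound. To our knowledge, no earlier work shows that a near-potential guarantee is optimal for a prescribed perturbation. The reductions of Yardim et al. (2024) encode the hard instance in a high-dimensional interaction. Potential problems are CLS-hard (Fearnley et al., 2024; Anagnostides et al., 2026), and bimatrix games of constant rank are PPAD-hard (Mehta, 2018). Those results concern exact or very precise solutions. For bounded payoffs, both families are easy at inverse-polynomial accuracy, by local search and by Kannan and Theobald (2010) respectively. In our games each of the two summands is easy at the target accuracy, and only their sum is hard.

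We reduce from planar fixed-point computation (Hirsch et al., 1989; Chen and Teng, 2007; Chen and Deng, 2009). Folding a large planar grid into a cube follows the spirit of Chen et al. (2009), although here the fold must be enforced by a potential with no other critical points. Nesting one hard instance inside another also appears in the min-max lower bound of Bernasconi and Castiglioni (2026).

## 2 FORMULATION

An MFG has finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S,A$, a kernel $\mathcal P(s'\mid s,a)$, and a reward $r:\mathcal S\times\mathcal A\times\Delta_{\mathcal S}\to[0,1]$. We write $r(\mu)$ for the reward table at mean field $\mu$. Unmarked norms are Euclidean.

A policy $\pi$ has transition matrix $P^\pi$, stationary distribution $\nu^\pi=P^\pi\nu^\pi$, and occupancy measure $x^\pi(s,a)=\nu^\pi(s)\pi(a\mid s)$. The occupancy measures form a polytope $X$, and $\mu_x$ denotes the state marginal of $x$. Define
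$$J(\pi,\mu)=\langle r(\mu),x^\pi\rangle,\qquad \ell(\pi)=J(\pi,\nu^\pi),\qquad \operatorname{gap}(\pi)=\max_{\pi'}J(\pi',\nu^\pi)-\ell(\pi).$$
The quantity $\operatorname{gap}(\pi)$ is the exploitability of $\pi$. It vanishes exactly at mean field equilibria.

We use the sampling model of Zeng et al. (2025). At each step the learner chooses an action and a mean field, and observes the reward and the next state.

### 2.1 Herding, Potentials and Circulation

**Definition 1 (Zeng et al., 2025).** A game is *$\kappa$-herding* with parameter $\rho>0$ if, for all $\pi,\pi'$,
$$\rho\big(J(\pi',\nu^\pi)-\ell(\pi)\big)\le \ell(\pi')-\ell(\pi)+\kappa\|\pi-\pi'\|. \tag{1}$$
It is *fully herding* if this holds with $\kappa=0$.

**Definition 2.** A game is *potential* if $\oint\langle r(\mu_x),dx\rangle=0$ along every closed polygon in $X$.

**Definition 3.** An *interaction* is a Lipschitz map $E:Z\to\mathbb R^m$, where $Z\subset\mathbb R^m$ is compact and convex with nonempty interior. A game belongs to $\mathcal M_{\rm pot}(E)$ if
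$$r(s,a,\mu)=r^0(s,a,\mu)+\langle\phi(s),E(z_\mu)\rangle,\qquad z_\mu=\sum_s\mu(s)\phi(s),$$
for some features $\phi:\mathcal S\to Z$ and some potential game $r^0$. It belongs to $\mathcal M_{\rm herd}(E)$ if $r^0$ is fully herding.

**Definition 4.** A Lipschitz curve $\gamma:[0,T]\to Z$ is *admissible* if $\gamma+\dot\gamma\in Z$ almost everywhere. The *circulation rate* of $E$ is
$$\operatorname{circ}(E)=\sup\Big\{\frac1T\int_0^T\langle E(\gamma),\dot\gamma\rangle\,dt:\ T>0,\ \gamma\text{ admissible},\ \gamma(0)=\gamma(T)\Big\}.$$

Admissible curves describe how the population average can move when agents revise their behavior at unit rate. Clearly $\operatorname{circ}(\lambda E)=\lambda\operatorname{circ}(E)$ for $\lambda\ge0$. Set
$$C_E=\operatorname{diam}(Z)\sup\|E\|+\operatorname{diam}(Z)^2\operatorname{Lip}(E),$$
so that $0\le\operatorname{circ}(E)\le C_E$.

**Lemma 1.**

(a) A fully herding game with continuous reward is potential.

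(b) $\operatorname{circ}(E)=0$ if and only if $E$ is a gradient.

(c) Every admissible curve, closed or not, satisfies $\int_0^T\langle E(\gamma),\dot\gamma\rangle\,dt\le T\operatorname{circ}(E)+C_E$.

**Example 1 (one-way influence).** Let $Z$ be the unit disc and $E(z)=(0,z_1)$. The added reward is the rank-one term $\phi_2(s)\sum_{s'}\mu(s')\phi_1(s')$, and $\operatorname{circ}(E)=1/4$ (Appendix F).

## 3 ALGORITHM

The algorithm repeatedly moves a fraction $\alpha$ of the population to a best response. It is not told how the reward splits into $r^0$ and $E$.

**Algorithm 1: Damped best response on one trajectory.** Parameters: $\alpha,K,\xi$ and failure probability $p$.

1. Act uniformly at random until every state-action pair has been visited $O(S\xi^{-2}\log(SA/p))$ times. Form the empirical kernel from these visits, and let $\hat X$ be its polytope of stationary occupancy measures. Choose any $x_0\in\hat X$.
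2. For $k=0,\dots,K-1$:
   - Fix the mean field at $\mu_{x_k}$, and act uniformly until the whole table $r(\mu_{x_k})$ has been observed.
   - Compute $y_k\in\arg\max_{y\in\hat X}\langle r(\mu_{x_k}),y\rangle$ and $\hat g_k=\langle r(\mu_{x_k}),y_k-x_k\rangle$.
   - Set $x_{k+1}=(1-\alpha)x_k+\alpha y_k$.
3. For the $k$ minimizing $\hat g_k$, return $\pi(a\mid s)\propto x_k(s,a)$, taken to be uniform at states of zero mass.

## 4 ASSUMPTIONS & FINITE-TIME ANALYSIS

**Assumption 1 (Uniform ergodicity).** Every $P^\pi$ is irreducible, and there are $C_0\ge1$ and $C_1\in(0,1)$ such that $d_{\rm TV}((P^\pi)^te_s,\nu^\pi)\le C_0C_1^t$ for all $\pi,s,t$.

Put $H=2C_0/(1-C_1)$, and let $\nu_{\min}$ be the smallest stationary probability under the uniform policy.

**Assumption 2 (Lipschitz reward).** $\|r(\mu)-r(\mu')\|_\infty\le L\|\mu-\mu'\|$ for all $\mu,\mu'$.

Both assumptions are made by Zeng et al. (2025). We do not use their Fisher non-degeneracy assumption. That assumption cannot hold for the tabular softmax, because shifting all logits of a state leaves the policy unchanged.

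### 4.1 Main Results

**Theorem 1.** Let a game in $\mathcal M_{\rm pot}(E)$ satisfy Assumptions 1 and 2, and let $\epsilon,p\in(0,1)$. Run Algorithm 1 with
$$\alpha=\frac{\epsilon}{4(1+2L+C_E)},\qquad K=\Big\lceil\frac{4(1+2C_E)}{\alpha\epsilon}\Big\rceil,\qquad \xi=\frac{\epsilon}{8(1+L)H}.$$
With probability at least $1-p$, its output satisfies $\operatorname{gap}(\pi)\le\operatorname{circ}(E)+\epsilon$. The expected number of samples is polynomial in $S,A,L,H,C_E,1/\nu_{\min},1/\epsilon$ and $\log(1/p)$.

For the lower bounds, we call a sequence of families $\mathcal F_n$ of games *regular* if $A=O(1)$, $L\le1/n$, and every transition probability is $\Omega(1/S)$. Such games have $H=O(1)$ and $\nu_{\min}=\Omega(1/S)$. We call the sequence *hard at accuracy $\epsilon_n$* if both of the following hold.

- Any randomized algorithm that finds a policy with gap at most $\epsilon_n$, with probability $2/3$ on every game of $\mathcal F_n$, needs $2^{\Omega(n)}$ queries in the worst case. This holds even if it knows the kernel, the features and the interaction, and each query returns a whole table $r(\mu)$.
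- Finding such a policy is PPAD-hard when $r^0$ is given by a program that evaluates it to any precision in polynomial time.

**Theorem 2.** Let $E$ be any interaction and let $0<\epsilon<\operatorname{circ}(E)$. There is a constant $C$ such that, with $\lambda=n^{-C}$, some regular sequence $\mathcal F_n\subset\mathcal M_{\rm pot}(\lambda E)$ with $S=\Theta(n)$ is hard at accuracy $\lambda\epsilon$.

In Example 1, accuracy $0.251\lambda$ therefore takes polynomially many samples on these games, while accuracy $0.249\lambda$ takes exponentially many.

**Remark 1.** An $\epsilon$-equilibrium in the sense of Zeng et al. (2025, Definition 1) has gap at most $(1+2L)\epsilon$. Since $L\le1/n$, our lower bounds apply to that notion too. Rescaling the rewards extends the query bounds to every smaller $\lambda$.

**Outline of the proof of Theorem 2.** We choose a loop that nearly attains $\operatorname{circ}(E)$ and use the potential to confine the population average to it. The interaction then drives the population around the loop, with exploitability close to $\operatorname{circ}(E)$ at every point. An equilibrium must still exist off the loop, and we hide it in two steps.

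First, a penalty of polynomial size confines $2n$ auxiliary averages to a folded square of side about $2^n$ (Lemma 4). Second, we define a phase on this square that can be increased at every point, except at points that solve a hard fixed-point problem (Lemma 3). This phase sets the position on the loop.

## 5 CONSEQUENCES FOR HERDING GAMES

The potential used for Theorem 2 is not convex, so its base game need not be herding. It can be made convex by adding action costs, at the price of a constant factor.

**Theorem 3.** Let $E$ be an interaction that is not a gradient. There are constants $c_E>0$ and $C$ such that, with $\lambda=n^{-C}$, some regular sequence $\mathcal F_n\subset\mathcal M_{\rm herd}(\lambda E)$ with $n\le S\le n^C$ is hard at accuracy $c_E\lambda$. The base games are fully herding with $\rho=1$.

**Corollary 1.** Fix $E$, and consider the games in $\bigcup_{0<\lambda\le1}\mathcal M_{\rm herd}(\lambda E)$ that satisfy Assumptions 1 and 2. They can be learned to every accuracy $\epsilon$ with $\operatorname{poly}(S,A,L,H,1/\nu_{\min},1/\epsilon)$ samples if and only if $E$ is a gradient.

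**Corollary 2.**

(a) Let a $\kappa$-herding game satisfy Assumptions 1 and 2. Run Algorithm 1 with $\alpha=1$, $K=\lceil2/(\rho\epsilon)\rceil$ and $\xi$ as in Theorem 1. With probability at least $1-p$, its output satisfies $\operatorname{gap}(\pi)\le\kappa\sqrt{2S}/\rho+\epsilon$.

(b) There is an absolute constant $c>0$ and a regular sequence of $\kappa$-herding games, with $\rho=1$, $S=n^{\Theta(1)}$ and $\kappa=n^{-\Theta(1)}$, that is hard at accuracy $c\,\kappa\sqrt S$.

## 6 CONCLUSION

Adding one interaction to an unknown potential game costs exactly its circulation rate, and damped best response is optimal in this sense for every interaction. Exact herding is therefore not necessary for solvability, but the herding class cannot absorb even a known rank-one non-potential term.

Two questions remain open. We determine the threshold over a fully herding base only up to a constant factor, and our upper bounds do not cover transitions that depend on the mean field.

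---

## A Notation and Supporting Lemmas

In the lower bounds, $n$ is sufficiently large, and implied constants may depend on $E$ and $\epsilon$. We identify $\mathbb R^2$ with $\mathbb C$ and set
$$\delta=\frac1{100n},\qquad R=\frac{2^n-1}2,\qquad N=2^{\lfloor n/C_2\rfloor},$$
where $C_2$ is a large absolute constant. Fix a nonincreasing, piecewise polynomial $C^2$ function $\zeta$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$.

**Fact 1 (Chen and Teng, 2007; Chen and Deng, 2009).** Given an $N$-Lipschitz map $h:[-1,1]^2\to[-1,1]^2$, call $x$ a *solution* if $\|h(x)-x\|\le1/N$. Finding a solution with probability $2/3$ requires $N^{\Omega(1)}$ evaluations of $h$. The problem is PPAD-hard when $N$ is written in binary and $h$ is given by a polynomial-time program.

The cited papers prove this for discrete fixed points on a grid. Interpolation gives the form stated here.

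Fix such a map $h$. A function built from $h$ is *local* if its value and gradient at any point are determined by $O(1)$ values of $h$, and can be computed from them to any precision in polynomial time. We will designate certain points as *revealing*. From a revealing point, known to $n^{O(1)}$ bits, a solution can be extracted in polynomial time with $O(1)$ evaluations of $h$.

**Lemma 2.** Under Assumption 1, $\|\mu-\nu^\pi\|_1\le H\|P^\pi\mu-\mu\|_1$ for all $\pi$ and all $\mu\in\Delta_{\mathcal S}$.

**Lemma 3 (A phase that can be increased).** There are a set of revealing points in $\mathbb R^2$ and a local $C^2$ function $W:\mathbb R^2\to\mathbb C$, with $|W|\le1$ and first and second derivatives $O(1)$, such that the following holds. If $x$ is not revealing, then $W=e^{i\theta}$ near $x$ for a real function $\theta$, and there are $j\in\{1,2\}$ and $\sigma\in\{\pm1\}$ with
$$\sigma\,\partial_j\theta(x)\ge\tfrac12,\qquad \sigma x_j<R-\tfrac12.$$

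**Lemma 4 (An exponentially long valley).** There are functions $Q:\mathbb R^n\to\mathbb R$ and $\Xi:\mathbb R^n\to[0,1]$, an open set $\mathcal U\supset\operatorname{supp}\Xi$, and a $C^2$ function $\tau:\mathcal U\to\mathbb R$, all independent of $h$ and computable in polynomial time, with the following properties. The value $Q(0)$, the gradients of $Q$ and $\Xi$, and the Lipschitz constants of these gradients are bounded by $n^{O(1)}$. The first and second derivatives of $\tau$ at $b$ are $O(1+\|b\|_\infty)$. Every $b\in[-1,1]^n$ satisfies one of the following.

(a) Some $v\in\{\pm1\}^n$ has $\langle\nabla Q(b),v-b\rangle\le-\delta/4$.

(b) $\Xi=1$ near $b$. Moreover, for each sign $\sigma$ with $\sigma\tau(b)<R-\frac12$, some signed coordinate vector $w$ satisfies
$$b+\tfrac\delta2w\in[-1,1]^n,\qquad\langle\nabla Q(b),w\rangle\le0,\qquad\sigma\langle\nabla\tau(b),w\rangle\ge\tfrac12.$$

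## B Proofs of the Main Theorems

### B.1 Intermediate Results

**Proposition 1.** Let a game in $\mathcal M_{\rm pot}(E)$ satisfy Assumption 2. Let $0<\alpha\le\frac12$, let $x_0,y_0,\dots,y_{K-1}\in X$, and set $x_{k+1}=(1-\alpha)x_k+\alpha y_k$. Then
$$\frac1K\sum_{k<K}\langle r(\mu_{x_k}),y_k-x_k\rangle\le(1+\alpha)\operatorname{circ}(E)+2L\alpha+\frac{1+2C_E}{\alpha K}.$$

**Proposition 2.** Let $0<\epsilon<\operatorname{circ}(E)$. There are a compact set $Z_0\subset\operatorname{int}Z$ and constants $L_U,C_3>0$, all independent of $n$ and $h$, an integer $\omega=n^{O(1)}$, and a local function $U(z,b)$ on $\mathbb R^m\times\mathbb R^{2n}$ with the following properties. Write $\|(z,b)\|_\omega^2=\|z\|^2+\omega^2\|b\|^2$.

(i) On $Z\times[-4n,4n]^{2n}$, the quantities $|U|$, $\|\nabla U\|$ and $\operatorname{Lip}(\nabla U)$ are at most $n^{O(1)}$.

(ii) $U+\frac{L_U}2\|\cdot\|_\omega^2$ is convex on $Z\times[-1,1]^{2n}$.

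(iii) Let $y=(z,b)\in Z\times[-1,1]^{2n}$. Unless $b$ is revealing, there is $y'=(z',b')$ with $z'\in Z_0\cup\{z\}$, $b'\in[-1,1]^{2n}$ and $\|y'-y\|_\omega\le C_3$ such that
$$\mathcal G(y,y'):=\langle\nabla U(y),y'-y\rangle+\langle E(z),z'-z\rangle>\epsilon.$$

### B.2 Proof of Theorem 1

By Hoeffding's inequality and a union bound, with probability at least $1-p$ every row of the empirical kernel has $\ell_1$ error at most $\xi$. Assume this event. By Lemma 2, each $x\in\hat X$ is within $\ell_1$ distance $H\xi$ of the true occupancy measure of its policy. Likewise, each point of $X$ is within $H\xi$ of $\hat X$.

Let $\bar x_0,\bar y_k\in X$ be the true occupancy measures of the policies of $x_0,y_k$. Set $\bar x_{k+1}=(1-\alpha)\bar x_k+\alpha\bar y_k$, so that $\|\bar x_k-x_k\|_1\le H\xi$ for all $k$.

Moving both $x$ and $y$ by at most $H\xi$ changes $\langle r(\mu_x),y-x\rangle$ by at most $(2+2L)H\xi=\epsilon/4$. Applying this twice shows that the output satisfies
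$$\operatorname{gap}(\pi)\le\min_k\hat g_k+\frac\epsilon4\le\frac1K\sum_{k<K}\langle r(\mu_{\bar x_k}),\bar y_k-\bar x_k\rangle+\frac\epsilon2. \tag{2}$$
By Proposition 1 and the choice of $\alpha$ and $K$, this is at most $\operatorname{circ}(E)+\epsilon$.

Under the uniform policy, from any starting state, a given pair occurs after $O(H\log(2C_0/\nu_{\min}))$ steps with probability at least $\nu_{\min}/(2A)$. Each required visit therefore has polynomial expected waiting time. ∎

### B.3 Proof of Theorem 2

**The environment.** Take $Z_0$ and $U$ from Proposition 2. Choose a rational polytope $Z_1\subset Z$ with $Z_0\subset\operatorname{int}Z_1$. Choose a rational $\vartheta\in(0,\frac12]$ so small that $Z_0\subset(1-\vartheta)Z_1+\vartheta p$ for every $p\in Z_1$. Let $\mathcal V$ be a finite set of rational points with convex hull $Z_1$, and let $p_0$ be its mean.

Let $q\ge1$ be an integer, and arrange the *indices* $(j,l)\in[2n]\times[q]$ in a cycle. This proof uses $q=1$, and Section B.4 uses a larger value.

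A state is a triple (index, $\beta$, $p$) with $\beta\in\{\pm1\}$ and $p\in\mathcal V$. Its feature is $\phi=p$. An action is a pair $(\beta',p')$ of the same kind. With probability $1-\vartheta$, the next state is (next index, $\beta'$, $p'$). Otherwise it is uniform on $\mathcal S$. Thus $S=4nq|\mathcal V|$, $A=2|\mathcal V|$, and all transition probabilities are at least $\vartheta/S$.

Define the linear statistics $y_\mu=(z_\mu,b_\mu)$, where
$$(b_\mu)_j=\frac{2n}{1-\vartheta}\sum_{l,\beta,p}\beta\,\mu\big((j,l),\beta,p\big)\in[-4n,4n].$$

Under any policy, the index is uniform in stationarity. Let $\bar\beta_{jl}$ be the mean of $\beta'$ given that the next index in the cycle is $(j,l)$, and let $\bar p$ be the overall mean of $p'$. For $\mu=\nu^\pi$,
$$(b_\mu)_j=\frac1q\sum_l\bar\beta_{jl},\qquad z_\mu=(1-\vartheta)\bar p+\vartheta p_0. \tag{3}$$
Policies that depend only on the index realize any values $\bar\beta_{jl}\in[-1,1]$ and any law of $p'$. So $y_{\nu^\pi}$ ranges exactly over
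$$Y=\big((1-\vartheta)Z_1+\vartheta p_0\big)\times[-1,1]^{2n}.$$

**The reward.** Given functions $\Phi(\mu)$ and $\operatorname{cost}(s,a)$, set
$$r(s,a,\mu)=\tfrac12+\lambda\Big[\Phi(\mu)+\langle\nabla\Phi(\mu),e_s-\mu\rangle-\operatorname{cost}(s,a)+\langle\phi(s),E(z_\mu)\rangle\Big]. \tag{4}$$
Here we take $\Phi(\mu)=U(y_\mu)$ and $\operatorname{cost}=0$.

Terms that do not depend on $(s,a)$ contribute nothing to line integrals in $X$, so the game lies in $\mathcal M_{\rm pot}(\lambda E)$. By Proposition 2(i), the bracket is bounded and Lipschitz on $\Delta_{\mathcal S}$ with constants $n^{O(1)}$. For $\lambda=n^{-C}$ with $C$ large, $r$ therefore takes values in $[0,1]$ and $L\le1/n$. Let $\mathcal F_n$ consist of these games as $h$ varies.

**The reduction.** With $y=y_{\nu^\pi}$, formula (4) gives
$$\operatorname{gap}(\pi)=\lambda\max_{y'\in Y}\mathcal G(y,y').$$
The point $y'$ of Proposition 2(iii) lies in $Y$. Hence $\operatorname{gap}(\pi)\le\lambda\epsilon$ forces $b_{\nu^\pi}$ to be revealing.

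The kernel does not depend on $h$, so $b_{\nu^\pi}$ can be computed from $\pi$ in polynomial time. Since $U$ is local, each reward query can be answered with $O(1)$ evaluations of $h$, and $r^0$ can be evaluated in polynomial time. Both claims now follow from Fact 1, because $N=2^{\Omega(n)}$. ∎

### B.4 Proof of Theorem 3

By Lemma 1(b), we may apply Proposition 2 with $\epsilon=\operatorname{circ}(E)/2>0$. Use the environment of Section B.3 with $q=n\omega$. Choose $\mathcal V$ so that every point of $Z_1$ is a convex combination of points of $\mathcal V$ within distance $\varsigma$ of it. The constant $\varsigma$ is fixed below.

Let $t_l=-1+(2l-1)/q$. In (4), take
$$\Phi(\mu)=U(y_\mu)+\tfrac{L_U}2\|y_\mu\|_\omega^2,\qquad \operatorname{cost}\big(s,(\beta',p')\big)=L_U\Big(2n\omega^2\beta't_l+\tfrac12\|(1-\vartheta)p'+\vartheta p_0\|^2+n\omega^2\Big),$$
where $(j,l)$ is the index following that of $s$. As before, the games are regular for large $C$.

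**The base game is fully herding.** Drop the term containing $E$, and let $\mu=\nu^\pi$ and $\mu'=\nu^{\pi'}$. Then
$$\ell(\pi')-J(\pi',\mu)=\lambda\big[\Phi(\mu')-\Phi(\mu)-\langle\nabla\Phi(\mu),\mu'-\mu\rangle\big].$$
This is nonnegative by Proposition 2(ii), which is (1) with $\rho=1$ and $\kappa=0$.

**The cost cancels the added quadratic.** Fix $j$. Let $\beta(t)$ be the step function on $[-1,1]$ that equals $\bar\beta_{jl}$ on the cell of length $2/q$ centered at $t_l$. By (3), $b_j=\frac12\int\beta$. Therefore
$$\frac1q\sum_l\bar\beta_{jl}t_l=b_j^2+\frac12\int_{-1}^1\beta(t)(t-b_j)\,dt\ \ge\ b_j^2-\frac12\int_{-1}^1|t-b_j|\,dt=\frac{b_j^2-1}2.$$
For any prescribed $b_j\in[-1,1]$, the cell averages of $\operatorname{sign}(b_j-t)$ attain this bound up to $4/q^2$.

Combining this with Jensen's inequality for the term in $p'$ gives two facts.

- Every policy with statistics $y$ has expected cost at least $\frac{L_U}2\|y\|_\omega^2$.
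- Every $y'\in Y$ is realized by a policy with expected cost at most $\frac{L_U}2\|y'\|_\omega^2+L_U(8/n+\varsigma^2/2)$.

It follows that, for $y=y_{\nu^\pi}$ and all $y'\in Y$,
$$\operatorname{gap}(\pi)/\lambda\ \ge\ \mathcal G(y,y')-\tfrac{L_U}2\|y'-y\|_\omega^2-L_U(8/n+\varsigma^2/2). \tag{5}$$

Suppose $b$ is not revealing, and take $y'$ from Proposition 2(iii). Apply (5) at the point $y+t(y'-y)$, where $t=\min\{1,\epsilon/(L_UC_3^2)\}$. The first two terms sum to more than $t\epsilon/2$. For a small constant $\varsigma$ and large $n$, the last term has size at most $t\epsilon/4$.

So $\operatorname{gap}(\pi)>c_E\lambda$ with $c_E=t\epsilon/4$. The reduction concludes as in Section B.3. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

If $E$ is a gradient, apply Lemma 1(a), Lemma 1(b) and Theorem 1. Otherwise, Theorem 3 gives games that need $2^{\Omega(n)}$ samples while all the listed parameters are $n^{O(1)}$. ∎

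### C.2 Proof of Corollary 2

(a) Inequality (2) still holds, now with $\bar x_{k+1}=\bar y_k$. Sum (1) over the policies of consecutive points $\bar x_k$, using $\|\pi-\pi'\|\le\sqrt{2S}$ and $\ell\in[0,1]$. This bounds the average in (2) by $\kappa\sqrt{2S}/\rho+1/(\rho K)$.

(b) Apply Theorem 3 to Example 1, and let $z,z'$ be the feature averages under $\pi,\pi'$. The base game is fully herding with $\rho=1$, so
$$J(\pi',\nu^\pi)-\ell(\pi')\le\lambda\langle z',E(z)-E(z')\rangle\le\lambda\|\nu^\pi-\nu^{\pi'}\|_1.$$
The index is uniform, so $\nu^\pi(s)=O(1/S)$ for every $s$. By Lemma 2 and $A=O(1)$,
$$\|\nu^\pi-\nu^{\pi'}\|_1\le H\sum_s\nu^\pi(s)\,\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_1\le O(S^{-1/2})\,\|\pi-\pi'\|.$$
Thus (1) holds with $\rho=1$ and $\kappa=C'\lambda/\sqrt S$ for an absolute constant $C'$. The hard accuracy $c_E\lambda$ equals $(c_E/C')\kappa\sqrt S$. ∎

## D Proofs of the Propositions

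### D.1 Proof of Proposition 1

Since $\|x_{k+1}-x_k\|_1\le2\alpha$, Assumption 2 gives
$$\alpha\langle r(\mu_{x_k}),y_k-x_k\rangle\le\int_{[x_k,x_{k+1}]}\langle r(\mu_x),dx\rangle+2L\alpha^2.$$
Sum over $k$, and split $r$ into $r^0$ and the interaction.

The integral of $r^0$ along the polygon equals its integral along the chord $[x_0,x_K]$. On the chord, the integral of $r$ is at most $1$, and that of the interaction is at least $-C_E$. So $r^0$ contributes at most $1+C_E$.

Let $u_k\in Z$ be the feature average of $y_k$. The feature average traverses the $k$-th segment by following $\dot\gamma=u_k-\gamma$ for time $\log\frac1{1-\alpha}\le\alpha(1+\alpha)$. This curve is admissible. By Lemma 1(c), the interaction contributes at most $K\alpha(1+\alpha)\operatorname{circ}(E)+C_E$. Dividing by $\alpha K$ proves the claim. ∎

### D.2 Proof of Proposition 2

**Step 1: the loop.** Take a closed admissible curve whose rate exceeds $\epsilon$, and let $T$ be its period. Shrink it slightly toward an interior point of $Z$, replace it by a Fejér mean, and round the coefficients to rationals.

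Fejér means are averages. They converge uniformly, and their derivatives converge in $L^1$. So we obtain a trigonometric polynomial $\gamma$ whose rate still exceeds $\epsilon$, with $\gamma$ and $\gamma+\dot\gamma$ in a compact set $Z_0\subset\operatorname{int}Z$.

The continuous function $\langle E(\gamma),\dot\gamma\rangle$ has mean greater than $\epsilon$. Approximating its mean-zero part uniformly, we find $\eta>0$ and a $T$-periodic trigonometric polynomial $\psi$ with rational coefficients such that
$$\dot\psi+\langle E(\gamma),\dot\gamma\rangle\ge\epsilon+2\eta\quad\text{at all times}. \tag{6}$$
Write $\gamma(t)=\Gamma(e^{2\pi it/T})$ and $\psi(t)=\Psi(e^{2\pi it/T})$, where $\Gamma$ and $\Psi$ are polynomial maps on $\mathbb R^2$.

**Step 2: the potential.** For $b=(b^1,b^2)\in\mathbb R^n\times\mathbb R^n$, define
$$\chi(b)=\Xi(b^1)\,\Xi(b^2)\,W\big(\tau(b^1),\tau(b^2)\big)^\omega,$$
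with $\chi=0$ outside $\mathcal U\times\mathcal U$. Then set
$$U(z,b)=\Psi(\chi(b))-\tfrac{K_0}2\|z-\Gamma(\chi(b))\|^2-n^2\omega\big(Q(b^1)+Q(b^2)\big),$$
where $K_0$ is a constant chosen below. Call $b$ revealing if $b\in\mathcal U\times\mathcal U$ and $(\tau(b^1),\tau(b^2))$ is revealing. Locality and property (i) follow from Lemmas 3 and 4.

We have $|\chi|\le1$. On the cube $[-1,1]^{2n}$,
$$\|\nabla\chi\|\le O(\omega)+n^{O(1)},\qquad\operatorname{Lip}(\nabla\chi)\le O(\omega^2)+\omega n^{O(1)},$$
with exponents independent of $\omega$. The last term of $U$ has an $\omega n^{O(1)}$-Lipschitz gradient.

Take $\omega$ to be a sufficiently large fixed power of $n$. As a function of $(z,\omega b)$, $U$ then has an $O(1)$-Lipschitz gradient on $Z\times[-1,1]^{2n}$. This proves (ii).

**Step 3: points outside the valley.** Suppose $b^1$ or $b^2$, say $b^j$, satisfies Lemma 4(a) with vertex $v$. Move $b^j$ by $(v-b^j)/(2\omega\sqrt n)$, and leave the other variables fixed. This move stays in the cube and has $\|\cdot\|_\omega$-length at most $1$.

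The first two terms of $U$ contribute $O(1)$ to $\mathcal G$. The last contributes at least $n^2\delta/(8\sqrt n)=\sqrt n/800$. So $\mathcal G>\epsilon$ for large $n$.

**Step 4: points in the valley.** Otherwise both blocks satisfy Lemma 4(b). Suppose $b$ is not revealing. Take $j,\sigma,\theta$ from Lemma 3 at $x=(\tau(b^1),\tau(b^2))$, and take $w$ from Lemma 4(b) for the block $b^j$ and the sign $\sigma$.

Near $b$ we have $\chi=e^{2\pi it/T}$, where $t=T\omega\theta/(2\pi)$ is regarded as a function of $b$. Moreover $\langle\nabla t,w\rangle\ge T\omega/(8\pi)$. Set
$$b'=b+\frac{w}{\langle\nabla t,w\rangle},\qquad z'=\gamma(t)+\dot\gamma(t)\in Z_0.$$
Then $\|b'-b\|\le8\pi/(T\omega)\le\delta/2$. So $b'$ lies in the cube, and $\|y'-y\|_\omega=O(1)$.

Along $y'-y$, the function $t$ has derivative $1$, and $z-\gamma(t)$ has derivative $-(z-\gamma(t))$. The term containing $Q$ contributes a nonnegative amount. Evaluating $\gamma$ and $\psi$ at $t$, we get
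$$\mathcal G(y,y')\ge\dot\psi+K_0\|z-\gamma\|^2+\langle E(z),\dot\gamma+\gamma-z\rangle\ge\epsilon+2\eta+K_0\|z-\gamma\|^2-C_4\|z-\gamma\|.$$
The second step uses (6), with $C_4=\sup\|E\|+\operatorname{diam}(Z)\operatorname{Lip}(E)$. Choosing $K_0\ge C_4^2/(4\eta)$ gives $\mathcal G\ge\epsilon+\eta$. ∎

## E Proofs of the Lemmas

### E.1 Proof of Lemma 1

(a) Subdivide a closed polygon in $X$ and sum (1) over consecutive points. The right side telescopes to zero. Refining the subdivision gives $\oint\langle r(\mu_x),dx\rangle\le0$, and reversing the orientation gives equality.

(b) A gradient has zero integral on closed curves. Conversely, any closed polygon in $\operatorname{int}Z$ is admissible in both orientations when traversed slowly enough. If $\operatorname{circ}(E)=0$, all these integrals vanish, so $E$ is a gradient.

(c) Let $u=\gamma+\dot\gamma$. The equation $\dot{\tilde\gamma}=u-\tilde\gamma$ has a solution with $\tilde\gamma(0)=\tilde\gamma(T)$, namely the one starting at
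$$(1-e^{-T})^{-1}\int_0^Te^{-(T-t)}u(t)\,dt\in Z.$$
This curve is closed and admissible, and $\tilde\gamma(t)-\gamma(t)=e^{-t}(\tilde\gamma(0)-\gamma(0))$. The integrands for $\gamma$ and $\tilde\gamma$ therefore differ by at most $C_Ee^{-t}$. ∎

### E.2 Proof of Lemma 2

If $v$ has zero sum, then $\|(P^\pi)^tv\|_1\le2C_0C_1^t\|v\|_1$. Apply this to each term of $\nu^\pi-\mu=\sum_{t\ge0}(P^\pi)^t(P^\pi\mu-\mu)$. ∎

### E.3 Proof of Lemma 3

**Step 1: a unit vector field with hidden zeros.** Let $\bar x$ be the point of $[-1,1]^2$ nearest to $x$, and let $\Delta=1/(16N^2)$. The integer translates of $\varphi(t)=\zeta(t)-\zeta(t+1)$ form a partition of unity. Define
$$\tilde h(x)=\sum_{k\in\mathbb Z^2}\varphi(x_1/\Delta-k_1)\,\varphi(x_2/\Delta-k_2)\,h(\overline{\Delta k}),\qquad f(x)=x-\zeta(|x|/8)\,\tilde h(x).$$
At most four terms of the sum are nonzero, and $|\tilde h(x)-h(\bar x)|\le1/(8N)$.

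If $|x|\ge2$, then $|f(x)|\ge2-\sqrt2$. So $|f(x)|\le1/(2N)$ implies $|x|<2$ and $|\bar x-h(\bar x)|\le5/(8N)$. In that case $\bar x$ is a solution, with room for rounding error.

Call $w$ *singular* if $|f(8w)|\le1/(2N)$, and set
$$g(w)=\big(1-\zeta(2N|f(8w)|)\big)\frac{f(8w)}{|f(8w)|},$$
with $g=0$ where $f(8w)=0$. Then $g$ is $C^2$ and $|g|\le1$. It satisfies $g(w)=w/|w|$ for $|w|\ge\frac12$, and $|g|=1$ near every nonsingular point. Its first and second derivatives are bounded by $\Lambda$ and $\Lambda^2$, for some $\Lambda=N^{O(1)}$.

**Step 2: a wave of variable frequency.** Let $G(v,t)=g\big(\zeta(v)+(1-\zeta(v))e^{it}\big)$. This equals $1$ for $v\le\frac14$ and $e^{it}$ for $v\ge\frac12$. Define
$$\Theta(v,t)=e^{i\lfloor v\rfloor t}\,G(v-\lfloor v\rfloor,t).$$
For every integer $k$, we have $\Theta(v,t)=e^{ikt}G(v-k,t)$ on $k-\frac12\le v\le k+\frac54$. In particular, $\Theta$ is $C^2$.

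**Step 3: the phase.** Let $B=C_5\Lambda$ for a large absolute constant $C_5$. If $C_2$ is large enough, then $R\ge B^2\Lambda$. Put
$$F(x)=-g(x/R),\qquad W(x)=\prod_{j=1}^2\Theta\big(BF_j(x),\,x_j/B\big).$$
Evaluating $W$ uses $g$ at three points, so $W$ is local. Call $x$ revealing if one of these three points is singular.

Fix $x^0$, and let $k_j=\lfloor BF_j(x^0)\rfloor$. Near $x^0$,
$$W(x)=e^{i\langle k,x\rangle/B}\prod_jG\big(BF_j(x)-k_j,\ x_j/B\big).$$
The arguments of $G$ have first derivatives $O(1/B)$ and second derivatives $O(1/B^2)$ in $x$. Hence the product has first derivatives $O(1/C_5)$ and second derivatives $O(1)$. Also $|k/B-F(x^0)|\le\sqrt2/B$. This proves the derivative bounds on $W$.

If $x^0$ is not revealing, then $|F(x^0)|=1$, and $|W|=1$ near $x^0$. So $W=e^{i\theta}$ there, and $|\nabla\theta(x^0)-F(x^0)|\le\frac1{10}$ when $C_5$ is large. Choose $j$ and $\sigma$ with $\sigma F_j(x^0)\ge1/\sqrt2$. Then $\sigma\partial_j\theta(x^0)\ge\frac12$.

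Finally, suppose $\sigma x^0_j\ge R-\frac12$. Then $F(x^0)=-x^0/|x^0|$, so $\sigma F_j(x^0)<0$, a contradiction. ∎

### E.4 Proof of Lemma 4

**Step 1: the path and the penalty.** For $2\le k\le n$, let $u^k=(-1,\dots,-1,+1)\in\{\pm1\}^{k-1}$. Say that bit $k$ is *enabled* at $v\in\{\pm1\}^n$ if $(v_1,\dots,v_{k-1})=u^k$.

Join each vertex to those obtained by flipping bit $1$ or an enabled bit. The result is the reflected Gray code, a Hamiltonian path of the cube. Its two ends have no enabled bit, and every other vertex has exactly one. Number its vertices in order by $\iota(v)\in\{-R,-R+1,\dots,R\}$. This number is computable in polynomial time.

For $b\in\mathbb R^n$, let $d_j=1-|b_j|$ and $D_k=\max_{j<k}(1-u^k_jb_j)$. Note that $D_k\ge d_j$ for $j<k$. Define
$$Q_k=k\min\big\{1-b_k-\delta,\ 1+b_k-\delta,\ D_k-3\delta,\ \tfrac14+\delta D_k\big\},\qquad Q_\star=\max\{0,Q_2,\dots,Q_n\}.$$
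The *term* $Q_k$ is built from affine *pieces* of three types:
$$\text{I: }k(1\pm b_k-\delta),\qquad\text{II: }k(1-u_j^kb_j-3\delta),\qquad\text{III: }k\big(\tfrac14+\delta(1-u^k_jb_j)\big).$$

**Step 2: smoothing.** Let $\delta_0=\delta/(30n)$. Obtain $Q$ from $Q_\star$ by replacing every maximum, including the one in $D_k$, by
$$\operatorname{smax}(t)=\max_{w\in\text{simplex}}\big\{\langle w,t\rangle-\tfrac{\delta_0}2\|w\|^2\big\},$$
and every minimum by $-\operatorname{smax}(-t)$.

We have $\max t-\delta_0/2\le\operatorname{smax}(t)\le\max t$. The gradient of $\operatorname{smax}$ is the projection of $t/\delta_0$ onto the simplex. It is $1/\delta_0$-Lipschitz and is supported on entries within $\delta_0$ of the maximum. This gives the stated bounds on $Q$, and also $|Q-Q_\star|\le\delta/10$.

By the chain rule, $\nabla Q(b)$ is a convex combination of the gradients of the pieces and of the constant $0$. Call those with positive weight *live*. Let $\mathsf p$ be a live piece of term $k$. The outer maximum gives $Q_k\ge Q_\star-(n+1)\delta_0$, and the two inner levels give $|\mathsf p-Q_k|\le\frac32n\delta_0$. Therefore
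$$\mathsf p,\ Q_k\text{ and }Q_\star\text{ differ pairwise by at most }\delta/10. \tag{7}$$
If $\mathsf p$ has type II or III, its index $j$ also satisfies $1-u^k_jb_j\ge D_k-\delta_0$. The constant $0$ is live only if $Q_\star\le\delta/10$.

**Step 3: if $b\in[-1,1]^n$ and $Q_\star(b)\ge\delta/2$, then (a) holds.** The constant $0$ is not live. It suffices to find a vertex $v$ at which every live piece is smaller by at least $\delta/4$.

On the cube, $Q_k\le k(\frac14+2\delta)$. By (7), a live piece of type I or II therefore has the form $k(1-\sigma b_j-c)$ with $c\in\{\delta,3\delta\}$ and $\sigma b_j>0$. Its value at $b$ is at least $0.4\delta$, and it is negative at any vertex with $v_j=\sigma$. If no piece of type III is live, take $v=\operatorname{sign}(b)$.

Now suppose term $k$ has a live piece of type III. By (7), $Q_\star\ge Q_k\ge k/4-\delta/5$, so $Q_k/k\ge0.24$.

- For $l<k$, we have $Q_l\le(k-1)/4+0.02<Q_\star-\delta/10$. So term $l$ has no live piece. It also follows that $k$ is the only term with a live piece of type III.
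- For $l>k$, we have $D_l\ge d_k\ge Q_k/k$. Hence $l(D_l-3\delta)\ge Q_k+Q_k/k-3n\delta\ge Q_\star+0.2$. So term $l$ has no live piece of type II.

The only live pieces are thus those of type I in terms $l\ge k$, and those of types II and III in term $k$. Take $v_j=u^k_j$ for $j<k$, and $v_j=\operatorname{sign}(b_j)$ for $j\ge k$. The live pieces of types I and II become negative. A live piece of type III decreases by at least $k\delta(D_k-\delta_0)\ge\delta/4$, because $D_k\ge Q_k/k+3\delta$.

**Step 4: the coordinate along the path.** Let $\mathcal U=\{Q_\star<\frac1{10}\}$ and $\Xi=\zeta(10Q)$. Then $\operatorname{supp}\Xi\subset\mathcal U$, and $\Xi=1$ near every point with $Q_\star<\delta/2$.

On $\mathcal U$, each $k\ge2$ has $d_k<\frac14$ or $D_k<\frac14$. So at most one coordinate has $d_j\ge\frac14$. If there is one, it is either bit $1$ or the bit enabled at $v=\operatorname{sign}(b)$.

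Let $k$ be the bit enabled at $v$. Let $s_v=\iota(v)-\iota(v')\in\{\pm1\}$, where $v'$ is $v$ with bit $1$ flipped. Define
$$\tau(b)=\iota(v)+\frac{s_v}2\big[d_k\,\zeta(d_1)-d_1\,\zeta(d_k)\big],$$
with $d_k$ replaced by $0$ at the two ends of the path.

Inside $\mathcal U$, the sign vector can change only where one coordinate vanishes and all others have $d_j<\frac14$. The two possible sign vectors are then adjacent on the path. Near such a point, both formulas reduce to the linear interpolation of $\iota$ along that edge. So $\tau$ is well defined and $C^2$. Locally it involves at most two coordinates, which gives the derivative bounds.

**Step 5: if $b\in[-1,1]^n$ and $Q_\star(b)<\delta/2$, then (b) holds.** Let $v=\operatorname{sign}(b)$, breaking ties arbitrarily, and use $d_j=1-v_jb_j$ as coordinates.

If $l\ge2$ is not enabled at $v$, then $D_l\ge1$. It follows that $d_l<\frac54\delta$. Moreover, only pieces of type I in term $l$ can be live, and these involve only $b_l$.

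If $v$ is an end of the path, then $\partial Q/\partial d_1=0$. Increasing $d_1$ moves $\tau$ toward $0$ at rate $\frac12$. Since $|\tau(b)|\ge R-\frac12$, this is the only direction required.

Otherwise let $k$ be the enabled bit. Only term $k$ affects the partial derivatives of $Q$ in $d_1$ and $d_k$, and its pieces of type III are not live. If it has a live piece, then $Q_k\ge-\delta/10$. This forces $d_k>\delta/2$ and $D_k>\frac54\delta$, so that $d_1=D_k>\delta/2$.

A live piece also has value less than $\delta$, so it cannot involve a coordinate with $d_j\ge\frac14$. Hence, for $j\in\{1,k\}$,
$$\frac{\partial Q}{\partial d_j}\ge0,\quad\text{with equality if }d_j\ge\tfrac14\text{ or }\min\{d_1,d_k\}\le\tfrac\delta2. \tag{8}$$

We can now increase the bracket in the definition of $\tau$ at rate at least $1$.

- If $d_1>\delta/2$ and $d_k<\frac14$, decrease $d_1$. The rate is $\zeta(d_k)-d_k\zeta'(d_1)\ge1$.
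- Otherwise $d_1<\frac14$, and we increase $d_k$. The rate is $\zeta(d_1)-d_1\zeta'(d_k)\ge1$.

In both cases a step of length $\delta/2$ stays in the cube, and $\langle\nabla Q,w\rangle\le0$ by (8). Exchanging the roles of $d_1$ and $d_k$ decreases the bracket in the same way. So both signs $\sigma$ are available. ∎

## F Details for Example 1

Let $z^\perp=(-z_2,z_1)$. The field $E(z)=(0,z_1)$ differs from $\frac12(z^\perp+z)$ by a gradient, so the two fields have the same circulation rate. For $\|u\|\le1$,
$$\tfrac12\langle z^\perp+z,\,u-z\rangle\le\tfrac12\big(\sqrt2\,\|z\|-\|z\|^2\big)\le\tfrac14.$$
Equality holds along the circle of radius $1/\sqrt2$ traversed with $\dot\gamma=\gamma^\perp$, and this curve is admissible. Hence $\operatorname{circ}(E)=1/4$.
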